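\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[letterpaper]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title[A Short Proof of the Growing-Dimensional SGD CLT]{A Short Proof of the Berry--Esseen Bound for Linear Functionals of Online Least-squares SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Confidence intervals based on stochastic gradient descent (SGD) need a normal approximation that stays valid in high dimension. Agrawalla, Balasubramanian and Ghosal proved one for linear functionals of online least-squares SGD in dimension $d$ after $t\gtrsim d^{1+\delta}$ steps. Their proof combines a quantitative martingale central limit theorem, concentration for products of random matrices, and an asymptotic expansion of the variance. We prove their theorem at full strength, in about two pages, with none of these tools. The argument consists of the \emph{classical Berry--Esseen inequality} for independent summands and a \emph{second-moment bound} on a remainder. It also gives explicit constants and a faster rate, and for well-conditioned problems it extends the result to $t\gtrsim d\log^2 d$.
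\end{abstract}

\maketitle

\section{Introduction}

Stochastic gradient descent~\cite{RM} fits a model in one pass over the data. To attach error bars to its output, one needs a central limit theorem (CLT) that holds when the number of parameters grows with the number of observations. We study this question for linear regression, without assuming that the linear model is correct.

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a random pair $(X,Y)\in\mathbb{R}^d\times\mathbb{R}$. The target is
\[
\beta^*:=\operatorname*{arg\,min}_{\theta\in\mathbb{R}^d}\E[(Y-\langle X,\theta\rangle)^2].
\]
From a deterministic starting point $\theta_0$, online SGD with step sizes $\eta_i$ computes
\begin{equation}\label{eq:sgd}
\theta_i:=\theta_{i-1}+\eta_iX_i(Y_i-\langle X_i,\theta_{i-1}\rangle).
\end{equation}
The main theorem of Agrawalla, Balasubramanian and Ghosal~\cite[Theorem 2.3]{ABG} is a Berry--Esseen bound for $\langle a,\theta_t-\beta^*\rangle$, where $a$ is a fixed vector. With suitable step sizes, the bound tends to zero when $t\gtrsim d^{1+\delta}$ for some $\delta>0$.

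\medskip
\textbf{Our Contributions.}
\begin{enumerate}[leftmargin=0.3in]
\item We give a short proof of that theorem, under the same assumptions and with the same dependence on every parameter (Theorem~\ref{thm:main}). The only theorem we quote is the Berry--Esseen inequality for sums of independent real random variables.

\item The proof gives a stronger bound at no extra cost (Theorem~\ref{thm:explicit}).

\smallskip
\noindent\textbf{\textit{Informal Statement.}} \emph{Let $\eta_i=\eta d^{-1/2}i^{-\alpha}$ with $\frac12\le\alpha<1$. Suppose that the problem is well conditioned, the data have eight moments, and the initial error is polynomially bounded. Once $t^{1-\alpha}\gtrsim\sqrt d\,\log(td)$,}
\[
\sup_{\gamma\in\mathbb{R}}\bigg|\PP\bigg(\frac{\langle a,\theta_t-\beta^*\rangle}{\sqrt{\Var\langle a,\theta_t\rangle}}\le\gamma\bigg)-\Phi(\gamma)\bigg|\lesssim(dt^{-2\alpha})^{1/6},
\]
\emph{where $\Phi$ is the standard normal distribution function.}
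\end{enumerate}

The idea is as follows. We write $\langle a,\theta_t-\beta^*\rangle=S+R$, where $S$ is the sum of independent terms obtained by replacing $X_iX_i^\top$ with its mean over the second half of the run. There is one deterministic sum of squared weights, $W$, such that
\[
\Var S\gtrsim W\qquad\text{and}\qquad \E R^2\lesssim W\max_{t/2\le i\le t}\E|\theta_i-\beta^*|^2 .
\]
Since $W$ cancels in the ratio, $R$ is negligible as soon as SGD is consistent in mean square. Consistency follows from a scalar recursion. Appendix~\ref{app:compare} compares this route with that of~\cite{ABG}.

\subsection{Related Works}

\textbf{SGD analyses.} Replacing the random matrix in the recursion by its mean is a classical device. It appears in Polyak and Juditsky~\cite{PJ} and is the first step of the perturbation expansion of Aguech, Moulines and Priouret~\cite{AMP}. The recursion behind our Lemma~\ref{lem:mse}, with its initial phase of possible growth, is also standard; see Bach and Moulines~\cite{BM}. The telescoping sum in Lemma~\ref{lem:weights} is a discrete form of the Lyapunov equation. Li and Wu~\cite{LW} use such a sum for the random products themselves.

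\textbf{Non-asymptotic SGD CLTs.} The splitting into an independent sum and a remainder underlies the Berry--Esseen bounds of Shao and Zhang~\cite{SZ}, Samsonov et al.~\cite{Sam} and Butyrin et al.~\cite{But} for averaged iterates. Its use for the last iterate is suggested in~\cite[Remark 2]{Sam}. Two papers on the last iterate are closest to ours. Sheshukova et al.~\cite{She} treat online linear regression with a constant step size, in convex distance. Haque et al.~\cite{Haq} compare stochastic approximation with a linear recursion, control the difference by mean squared error bounds, and obtain Wasserstein rates by Stein's method. Our last step, which removes a small remainder by Chebyshev's inequality, is folklore; Chen and Shao~\cite{CS} give refinements.

\textbf{Growing dimension.} The CLTs just listed approximate the law of the whole vector. The dimension dependence of several of them is examined in~\cite[Appendix I]{ABG} and found to fall short of $t\gtrsim d^{1+\delta}$. We know of no proof of the theorem of~\cite{ABG} other than the original one. Our observation is that the classical splitting does reach this regime, provided that both parts are projected on $a$ first and then measured against the same weights.

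\section{Growing-dimensional Normal Approximation for Online SGD}

We list the hypotheses, state an explicit bound, and deduce the theorem of~\cite{ABG} from it. Throughout, $|\cdot|$ is the Euclidean norm, $\|U\|_q:=\E[|U|^q]^{1/q}$, and
\[
\epsilon:=Y-\langle X,\beta^*\rangle,\qquad A:=\E[XX^\top],\qquad A_\sigma:=\E[\epsilon^2XX^\top].
\]
The definition of $\beta^*$ gives $\E[\epsilon X]=0$.

\subsection{Assumptions}

\begin{assumption}\label{assump}
Let $p_{\max}\ge2$ and $C_0\ge1$ be absolute constants. Every other quantity may vary with $t$ and $d$.
\begin{itemize}[leftmargin=0.35in]
\item[(i)] \textbf{Nondegenerate noise.} $\lambda_{\min}(A_\sigma)>\sigma_{\min}^2\lambda_{\min}(A)$ for some $\sigma_{\min}>0$.
\item[(ii)] \textbf{Noise moments.} $\sigma:=\|\epsilon\|_{4p_{\max}}<\infty$.
\item[(iii)] \textbf{Nondegenerate covariates.} $\lambda_{\min}(A)>0$.
\item[(iv)] \textbf{Covariate moments.} $\bar\lambda:=\sup_{|u|=1}\|\langle u,X\rangle\|_{4p_{\max}}^2<\infty$.
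\item[(v)] \textbf{Step sizes.} $\eta_i=\eta d^{-1/2}i^{-\alpha}$ with $\eta>0$ and $\frac12<\alpha<1$.
\item[(vi)] \textbf{Growth conditions.} With limits taken as $t,d\to\infty$,
\begin{itemize}
\item[(a)] $\eta\bar\lambda\le C_0$;
\item[(b)] $(\eta\lambda_{\min}(A))^{-1}\log^2(td)\,d^{1/2}t^{-(1-\alpha)}\to0$;
\item[(c)] $(\eta\lambda_{\min}(A))^{-3}(\sigma/\sigma_{\min})^2\log^2(td)\,d^{1/2}t^{-\alpha}\to0$;
\item[(d)] $|\theta_0-\beta^*|^2\le\eta\sigma^2(td)^{C_0}$ for all large $t,d$.
\end{itemize}
\end{itemize}
\end{assumption}

\noindent\textbf{Comparison with the assumptions of~\cite{ABG}.} These are the conditions of~\cite[Assumption 2.1]{ABG}, with one name for the constants in (a) and (d). As there, the threshold in a statement ``for all $t,d\ge C_1$'' depends on how quickly the conditions in (vi) take effect. Our bounds do not use (c).

\subsection{Berry--Esseen Bounds for the Last Iterate}

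For $a\ne0$, let $\tau^2:=\Var\langle a,\theta_t\rangle$ and
\begin{align*}
d_K&:=\sup_{\gamma\in\mathbb{R}}\big|\PP\big(\langle a,\theta_t-\E\theta_t\rangle\le\gamma\tau\big)-\Phi(\gamma)\big|,\\
d_K^{true}&:=\sup_{\gamma\in\mathbb{R}}\big|\PP\big(\langle a,\theta_t-\beta^*\rangle\le\gamma\tau\big)-\Phi(\gamma)\big|.
\end{align*}
We use three scale-free parameters, which measure the last step size, the conditioning of the covariates, and the conditioning of the noise:
\[
h:=\bar\lambda\eta_t,\qquad \lambda:=\frac{\lambda_{\min}(A)}{\bar\lambda},\qquad \nu:=\frac{\sigma_{\min}^2\lambda_{\min}(A)}{\sigma^2\bar\lambda}.
\]
We have $\lambda,\nu\in(0,1]$, because $A\preceq\bar\lambda I$ and, by Cauchy--Schwarz, $A_\sigma\preceq\sigma^2\bar\lambda I$.

\begin{theorem}\label{thm:explicit}
Assume parts (i)--(v) and (vi)(a) of Assumption~\ref{assump}, with $\alpha=\frac12$ also allowed. If
\begin{equation}\label{eq:burnin}
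\lambda ht\ \ge\ 32C_0^2\log(et)+4\log\Big(1+\frac{\bar\lambda|\theta_0-\beta^*|^2}{\sigma^2}\Big),
\end{equation}
then for every $a\ne0$,
\[
\max\{d_K,d_K^{true}\}\le13\Big(\frac{dh}{\lambda\nu}\Big)^{1/3}+\frac{4\sqrt h}{\nu}.
\]
\end{theorem}

The proof is in Appendices~\ref{app:steps} and~\ref{app:lemmas}. The main theorem of~\cite{ABG} and its centered version follow by substitution.

\begin{theorem}[{\cite[Theorems 2.1 and 2.3]{ABG}}]\label{thm:main}
Let Assumption~\ref{assump} hold and write $\mu:=\eta\lambda_{\min}(A)$. There are absolute constants $C_1,C_2$ such that, whenever $t,d\ge C_1$, $2\le p\le p_{\max}$ and $a\ne0$, both $d_K$ and $d_K^{true}$ are at most
\begin{equation}\label{eq:main}
C_2\,\mu^{-\frac{p}{2p+1}}\Big[\frac{\sigma}{\sigma_{\min}}\Big]^{\frac{2p}{2p+1}}
\bigg[\mu^{-\frac{3p}{4p+2}}(\log t+\log d)^{\frac{3p}{4p+2}}\Big(\frac{d}{t^{2\alpha}}\Big)^{\frac{p}{8p+4}}+\Big(\frac{t^{\frac1p-\alpha}}{\sqrt d}\Big)^{\frac{p}{2p+1}}\bigg].
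\end{equation}
\end{theorem}

\begin{proof}
The left side of \eqref{eq:burnin} equals $\mu d^{-1/2}t^{1-\alpha}$, which eventually exceeds $\log^2(td)$ by (vi)(b). The right side is $O(\log(td))$ by (vi)(a) and (vi)(d). So Theorem~\ref{thm:explicit} applies for large $t,d$.

Put $Q:=dh/(\lambda\nu^2)$ and $q:=p/(4p+2)<\frac14$. Since $\lambda,\nu\le1\le d$, both distances are at most
\[
\min\{1,\ 13Q^{1/3}+4Q^{1/2}\}\le17Q^q .
\]
Using $\mu\le\eta\bar\lambda\le C_0$ and $\log(td)\ge1$,
\[
Q=(\eta\bar\lambda)^4\mu^{-3}\Big[\frac{\sigma}{\sigma_{\min}}\Big]^4\frac{\sqrt d}{t^\alpha}
\le C_0^6\,\mu^{-5}\Big[\frac{\sigma}{\sigma_{\min}}\Big]^4\log^3(td)\,\frac{\sqrt d}{t^\alpha}.
\]
Raising this to the power $q$ shows that $17Q^q$ is at most the first of the two terms of \eqref{eq:main}, with $C_2=17C_0^{3/2}$.
\end{proof}

\noindent\textbf{Remark 1 (Rate and moments).} Suppose that $\mu^{-1}$ and $\sigma/\sigma_{\min}$ are bounded. Then $\lambda$ and $\nu$ are bounded below, and Theorem~\ref{thm:explicit} gives the rate $(dt^{-2\alpha})^{1/6}$, with no logarithm, already for $p_{\max}=2$. The exponent $p/(8p+4)$ in \eqref{eq:main} is $1/10$ at $p=2$ and is below $1/8$ for every $p$. Our constant $C_2$ depends on neither $p$ nor $\alpha$.

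\medskip
\noindent\textbf{Remark 2 (Growth of $d$).} In the setting of Remark 1, assume (vi)(d) and take $\alpha=\frac12$. Condition \eqref{eq:burnin} then holds once $\sqrt{t/d}$ exceeds a constant multiple of $\log(td)$. Hence both distances are $O((d/t)^{1/6})$ for $d\ge2$ and $t\ge Cd\log^2d$, where $C$ is a sufficiently large constant.

\section{Conclusion}

The growing-dimensional CLT for online least-squares SGD follows from mean square consistency and the Berry--Esseen inequality for independent summands. We have not revisited the online variance estimator of~\cite[Section 3]{ABG}, which is a separate result, and we do not claim that the exponent $1/6$ is optimal. It would be interesting to find the sharp rate and to remove the logarithms in Remark 2.

\appendix

\section{Proof Steps for Theorem~\ref{thm:explicit}}\label{app:steps}

The argument has four steps. Its three lemmas are proved in Appendix~\ref{app:lemmas}.

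\subsection*{Step 1: Normalizing}

Replace $(X,Y,\theta_0,\eta)$ by $(X/\sqrt{\bar\lambda},\,Y/\sigma,\,\sqrt{\bar\lambda}\,\theta_0/\sigma,\,\bar\lambda\eta)$. This multiplies $\beta^*$ and every $\theta_i$ by $\sqrt{\bar\lambda}/\sigma$, and divides $\epsilon$ and $\sigma_{\min}$ by $\sigma$. It leaves $h$, $\lambda$, $\nu$, the hypotheses and the two distances unchanged. We may therefore assume that $\sigma=\bar\lambda=1$, and also that $|a|=1$.

Now $h=\eta_t$, $\eta\le C_0$ and $\lambda I\preceq A\preceq I$. Since $4p_{\max}\ge8$, Cauchy--Schwarz and Assumption~\ref{assump}(i) give, for all $u,v\in\mathbb{R}^d$,
\begin{equation}\label{eq:moments}
\begin{gathered}
\nu|u|^2\le\E[\epsilon^2\langle u,X\rangle^2]\le|u|^2,\qquad \E[\epsilon^4\langle u,X\rangle^4]\le|u|^4,\\
\E[\langle u,X\rangle^2\langle v,X\rangle^2]\le|u|^2|v|^2 .
\end{gathered}
\end{equation}
Since $\frac12\le\alpha<1$, the step sizes satisfy
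\begin{equation}\label{eq:steps}
d\eta_i^2\le C_0^2/i\qquad\text{and}\qquad h\le\eta_i\le ht/i\qquad(1\le i\le t).
\end{equation}
Write $\Delta_i:=\theta_i-\beta^*$ and $r:=dh/\lambda$. We use condition \eqref{eq:burnin} only through the chain
\begin{equation}\label{eq:chain}
e^{-\lambda ht/4}(et)^{2C_0^2}(1+|\Delta_0|^2)\ \le\ \frac1t\ \le\ h\ \le\ r\ \le\ \frac1{32}.
\end{equation}
The first inequality follows by exponentiating \eqref{eq:burnin}, the second from $ht\ge\lambda ht\ge1$, and the third from $\lambda\le1\le d$. For the last, write $r=dh^2t/(\lambda ht)$. The numerator is at most $C_0^2$ by \eqref{eq:steps}, and the denominator is at least $32C_0^2$.

\subsection*{Step 2: Bounding the mean squared error}

With $\epsilon_i:=Y_i-\langle X_i,\beta^*\rangle$, the update \eqref{eq:sgd} reads
\begin{equation}\label{eq:error}
\Delta_i=\Delta_{i-1}+\eta_i\big(\epsilon_i-\langle X_i,\Delta_{i-1}\rangle\big)X_i .
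\end{equation}
The error is small from time $n:=\lceil t/2\rceil$ on.

\begin{lemma}\label{lem:mse}
For $n\le i\le t$ we have $\E|\Delta_i|^2\le33r$.
\end{lemma}

\subsection*{Step 3: Extracting a sum of independent terms}

Define deterministic vectors $w_n,\dots,w_t$ and a number $W$ by
\[
w_t:=a,\qquad w_{i-1}:=(I-\eta_iA)w_i,\qquad W:=\sum_{i=n+1}^t\eta_i^2|w_i|^2 .
\]

\begin{lemma}\label{lem:weights}
We have $|w_i|\le1$ for $n\le i\le t$. Moreover, $|w_n|\le h$ and $W\ge h/4$.
\end{lemma}

The variables $\xi_i:=\eta_i\epsilon_i\langle w_i,X_i\rangle$, $n<i\le t$, are independent and centered. Set
\[
S:=\sum_{i=n+1}^t\xi_i,\qquad s^2:=\Var S,\qquad R:=\langle a,\Delta_t\rangle-S .
\]
By \eqref{eq:moments}, $s^2\ge\nu W>0$.

\begin{lemma}\label{lem:split}
We have
\[
\frac{\E R^2}{s^2}\le\frac{66r}{\nu}\qquad\text{and}\qquad\frac1{s^3}\sum_{i=n+1}^t\E|\xi_i|^3\le\frac{4\sqrt h}{\nu}.
\]
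\end{lemma}

\subsection*{Step 4: Concluding by the Berry--Esseen inequality}

We use the classical inequality with constant $1$; the constant $0.5606$ is admissible by~\cite{Tyurin}.

\begin{theorem}[\cite{Berry,Esseen}]\label{thm:BE}
If $S=\sum_i\xi_i$ is a finite sum of independent centered real random variables and $s^2=\Var S\in(0,\infty)$, then
\[
\sup_{\gamma\in\mathbb{R}}|\PP(S/s\le\gamma)-\Phi(\gamma)|\le s^{-3}\sum_i\E|\xi_i|^3 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $\rho:=(66r/\nu)^{1/2}$, so that $\|R\|_2\le\rho s$. As $3\cdot66^{1/3}<13$, it suffices to bound both distances by $3\rho^{2/3}+4\sqrt h/\nu$. This is trivial if $\rho>\frac12$, so assume $\rho\le\frac12$.

We have $\tau^2=\Var(S+R)$. The triangle inequality for standard deviations gives $|\tau-s|\le\rho s$, and hence $\tau\ge s/2>0$. Therefore
\[
\frac{\langle a,\Delta_t\rangle}{\tau}=\frac Ss+D,\qquad\text{where}\quad D:=\frac R\tau+\frac{s-\tau}{\tau}\cdot\frac Ss,\qquad\|D\|_2\le\frac{2\rho s}{\tau}\le4\rho .
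\]
For any $\gamma\in\mathbb{R}$ and $x>0$,
\[
\PP(S/s\le\gamma-x)-\PP(|D|>x)\le\PP(S/s+D\le\gamma)\le\PP(S/s\le\gamma+x)+\PP(|D|>x).
\]
Theorem~\ref{thm:BE}, Lemma~\ref{lem:split}, the bound $\Phi'\le\frac12$ and Chebyshev's inequality now give
\[
d_K^{true}\le\frac{4\sqrt h}{\nu}+\frac x2+\frac{16\rho^2}{x^2}.
\]
Taking $x=4\rho^{2/3}$ proves the claim for $d_K^{true}$. For $d_K$, repeat the argument with $R-\E R$ in place of $R$, which does not increase the $L^2$ norm.
\end{proof}

\section{Proofs for the Lemmas in Appendix~\ref{app:steps}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:mse}]
Let $m_i:=\E|\Delta_i|^2$. Summing \eqref{eq:moments} over $u$ in an orthonormal basis shows that, for fixed $v$,
\[
\E\big[(\epsilon-\langle X,v\rangle)^2|X|^2\big]\le2\,\E\big[(\epsilon^2+\langle X,v\rangle^2)|X|^2\big]\le2d(1+|v|^2).
\]
Expand the squared norm of \eqref{eq:error}. Since $(X_i,\epsilon_i)$ is independent of $\Delta_{i-1}$, $\E[\epsilon X]=0$ and $A\succeq\lambda I$, we get
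\begin{equation}\label{eq:rec}
m_i\le(1-2\lambda\eta_i)m_{i-1}+2d\eta_i^2(1+m_{i-1}).
\end{equation}
In particular $1+m_i\le(1+2C_0^2/i)(1+m_{i-1})$, by \eqref{eq:steps}. As $\sum_{i\le t}1/i\le\log(et)$, at time $k:=\lfloor t/4\rfloor$ we have
\[
m_k\le(et)^{2C_0^2}(1+m_0).
\]
For $k<i\le t$, \eqref{eq:steps} gives $h\le\eta_i\le4h$, so $2d\eta_i^2\le32dh^2=32r\lambda h\le\lambda h$. Then \eqref{eq:rec} yields
\[
m_i\le(1-\lambda h)m_{i-1}+32r\lambda h .
\]
Iterating, $m_i\le e^{-\lambda h(i-k)}m_k+32r$. If $i\ge n$, then $i-k\ge t/4$, and the first term is at most $r$ by \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For $n<i\le t$ we have $h\le\eta_i\le2h<1$, so the eigenvalues of the symmetric matrix $I-\eta_iA$ lie in $[1-\eta_i,\,1-\lambda h]\subset[0,1]$. Also $t\ge32$ by \eqref{eq:chain}, so $t-n\ge t/4$. The upper bound on the eigenvalues and \eqref{eq:chain} give $|w_i|\le1$ and $|w_n|\le e^{-\lambda ht/4}\le h$. The lower bound gives
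\[
|w_i|^2-|w_{i-1}|^2\le2\eta_i|w_i|^2\le\frac2h\,\eta_i^2|w_i|^2 .
\]
Summing over $n<i\le t$, we obtain $\frac12\le1-|w_n|^2\le2W/h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
All sums run over $n<i\le t$. By \eqref{eq:error} and the definition of $w_{i-1}$,
\[
\langle w_i,\Delta_i\rangle-\langle w_{i-1},\Delta_{i-1}\rangle=\xi_i+\zeta_i,\qquad\zeta_i:=\eta_i\big\langle w_i,(A-X_iX_i^\top)\Delta_{i-1}\big\rangle .
\]
Summing gives $R=\langle w_n,\Delta_n\rangle+\sum\zeta_i$. Conditionally on the first $i-1$ observations, $\zeta_i$ is the variable $-\eta_i\langle w_i,X_i\rangle\langle\Delta_{i-1},X_i\rangle$ minus its mean. So the terms of $R$ are orthogonal in $L^2$, and $\E\zeta_i^2\le\eta_i^2|w_i|^2\,\E|\Delta_{i-1}|^2$ by \eqref{eq:moments}. Lemmas~\ref{lem:mse} and~\ref{lem:weights} give $|w_n|^2\le h^2\le W$ and
\[
\E R^2\le33r\big(|w_n|^2+W\big)\le66rW .
\]
Dividing by $s^2\ge\nu W$ proves the first bound.

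For the second, \eqref{eq:moments} and $\eta_i|w_i|\le2h$ give $\sum\E\xi_i^4\le\sum\eta_i^4|w_i|^4\le4h^2W$. By Cauchy--Schwarz,
\[
\frac1{s^3}\sum\E|\xi_i|^3\le\frac1{s^2}\Big(\sum\E\xi_i^4\Big)^{1/2}\le\frac{2h}{\nu\sqrt W}\le\frac{4\sqrt h}{\nu}.\qedhere
\]
\end{proof}

\section{Comparison With the Original Proof}\label{app:compare}

\textbf{The method of~\cite{ABG}.} The original proof writes $\langle a,\theta_t-\E\theta_t\rangle$ as a martingale in reversed time and applies Haeusler's quantitative martingale CLT~\cite{Hae}. The increments contain the random products $\prod_{j>i}(I-\eta_jX_jX_j^\top)a$, so the conditional variance is random. Controlling it takes $L^{2p}$ bounds on these products and $L^p$ concentration for their quadratic forms~\cite[Lemmas D.3 and D.4]{ABG}. Both rest on a uniform smoothness inequality adapted from~\cite{HNTW}. The lower bound on the variance is deduced from an asymptotic formula in the eigenbasis of $A$~\cite[Theorem 3.2 and Appendix G]{ABG}. A further theorem handles the bias~\cite[Theorem 2.2]{ABG}.

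\medskip
\textbf{Why these steps are not needed here.} Our weights $w_i$ are deterministic. The leading term is therefore an independent sum, and there is no conditional variance to control. The fluctuations of $X_iX_i^\top$ enter through the orthogonal terms $\zeta_i$, for which the scalar recursion \eqref{eq:rec} suffices. No formula for the variance is needed, because $W$ cancels in $\E R^2/s^2$ and the third moments require only $W\ge h/4$. The bias and the first half of the run are contained in $R$ and are bounded along with it.

\end{document}
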